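# On the bounded variation of perturbed lower level solutions in bilevel optimization

Claude

*Autonomous unpublished manuscript*

**Keywords:** Bilevel optimization problem; KKT reformulation; Solution set mapping; Optimal value function; Bounded variation

**Abstract.** This paper deals with bilevel programs whose lower level problem has twice continuously differentiable data and inequality constraints. We subtract one affine function of the lower level variable from the lower level objective and from all its constraint functions, and we assume that the perturbed feasible sets are uniformly bounded. For almost every such perturbation, the global lower level solution is a function of bounded variation of the upper level variable, on a given bounded convex domain. No convexity of the lower level problem, constraint qualification (CQ), second order condition or definability is needed. The statement is false for the customary perturbations, which tilt the objective and shift the constraints. If the MFCQ holds at the lower level solutions, almost every small tilt of the objective suffices, and the gradient of the optimal value function then has bounded variation too. In both cases the adjoint system of the KKT reformulation gives the absolutely continuous part of the derivative of the upper level objective, whichever lower level multiplier is used.

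## 1. Introduction

Let $F:\mathbb R^n\times\mathbb R^m\to\mathbb R$ be continuously differentiable, and let $f,g_1,\dots,g_p:\mathbb R^n\times\mathbb R^m\to\mathbb R$ be twice continuously differentiable. Our subject is the bilevel program to

$$\text{minimize } F(x,y)\ \text{ subject to } x\in X,\ y\in S(x), \tag{1.1}$$

where $S(x)$ is the set of global solutions of the lower level problem to

$$\text{minimize } f(x,y)\ \text{ subject to } y\in K(x):=\{y\in\mathbb R^m\mid g(x,y)\le0\}. \tag{1.2}$$

The set $X$ is contained in a bounded open convex set $\Omega\subseteq\mathbb R^n$. Problem (1.2) need not be convex.

For a convex lower level problem, Dempe and Zemkoho [1] study the KKT reformulation of (1.1). It replaces $y\in S(x)$ by $y\in K(x)$ and $u\in\Lambda(x,y)$, where

$$\Lambda(x,y):=\{u\ge0\mid \mathcal L(x,y,u)=0,\ u^\top g(x,y)=0\},\qquad \mathcal L:=\nabla_yf+\nabla_yg^\top u .$$

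They work under the MFCQ in its dual form

$$[\nabla_yg(x,y)^\top\beta=0,\ \beta\ge0,\ \beta^\top g(x,y)=0]\Longrightarrow\beta=0. \tag{1.3}$$

Their stationarity conditions are built from the adjoint system

$$\nabla_yF+\nabla_yg^\top\beta+\nabla_y\mathcal L^\top\gamma=0,\qquad \beta_i=0\ \text{ if } g_i<0,\qquad \nabla_yg_i\,\gamma=0\ \text{ if } u_i>0, \tag{1.4}$$

and from the vector

$$\nabla_xF+\nabla_xg^\top\beta+\nabla_x\mathcal L^\top\gamma, \tag{1.5}$$

which stands in for the gradient of $x\mapsto F(x,S(x))$. Since local optimality in the reformulation depends on the multiplier [2], the conditions in [1] are required for all $u\in\Lambda(x,y)$.

Behind such conditions lies a more basic question. Does the lower level solution have a derivative, in a sense strong enough to control its increments, and what part of that derivative does (1.5) compute? For an individual problem there may be no such derivative. The $C^\infty$ problem to minimize $e^{-1/x^2}(y-\sin(1/x))^2$ over $-2\le y\le2$ is convex in $y$ and satisfies (1.3), but its solution $\sin(1/x)$ has infinite variation. Smooth bilevel programming is in fact as hard as the minimization of arbitrary lower semicontinuous functions [3].

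We show that infinite variation is exceptional within an explicit family of $m+1$ parameters. For $\theta=(w,v)\in\mathbb R^m\times\mathbb R$, consider the problem to

$$\text{minimize } f(x,y)-\langle w,y\rangle\ \text{ subject to } g_i(x,y)-\langle w,y\rangle-v\le0,\quad i=1,\dots,p. \tag{1.6}$$

Assume only that its feasible sets are uniformly bounded for $x\in\Omega$ and $\theta$ in a bounded open set $\Theta$. Our main result, Theorem 4.1, says that for almost every $\theta\in\Theta$ the solution $y_\theta(x)$ is unique for almost every $x$ at which (1.6) is feasible. Extended by zero, it satisfies

$$\int_\Theta |Dy_\theta|(\Omega)\,d\theta\le C .$$

Here $|Dy_\theta|(\Omega)$ is the total variation, jumps included, and $C$ does not depend on the number of constraints. We complement this in three ways.

1. For $n=1$ and almost every $\theta$, every selection of solutions has finite pointwise variation (Theorem 4.2). This includes the points where the solution is not unique.
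2. If $K(x)$ is nonempty and uniformly bounded on $\overline\Omega$ and (1.3) holds at the solutions of (1.2), almost every small tilt of $f$ alone suffices. The gradient of the optimal value function then has bounded variation as well (Theorem 4.7).
3. In both settings, for almost every perturbation and almost every $x$ at which the lower level problem is feasible, system (1.4) is solvable for all $u\in\Lambda$ with one common $\gamma$. The vector (1.5) is the density of the absolutely continuous part of the derivative of the upper level objective (Theorem 5.2).

Examples with $C^\infty$ data show the limits of these statements. Without (1.3) the tilt of the constraints cannot be omitted. With (1.3), the optimal value function may fail to be a difference of convex functions for every small tilt. The derivative may have a singular part even when the solution is continuous.

Earlier regularity results are mainly of three kinds. The first uses second order conditions. Under the MFCQ and the strong second order sufficient condition, the local solution is continuous [4], though not always Lipschitz [5]. It is piecewise smooth if a constant rank condition is added [6]; see also [7]. The second kind assumes semialgebraic or definable data, as in [8], which rules out infinite oscillation from the start.

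The third kind is generic. For one parameter, a fine classification holds on an open dense set of smooth data [9,10], without bounds on the variation. Closest to our setting is the work of Jiang, He, Hong and Zhang [11], who extend a theorem of Spingarn and Rockafellar [12]. For $C^\infty$ data, a random tilt of the objective and random shifts of the constraints give linear independence, strict complementarity and second order sufficiency at almost every $x$. This does not control the solution near the exceptional points. Example 4.5 shows that the variation can be infinite for all small perturbations of that type.

Two special cases of the bounded variation statement in Theorem 4.7 are classical. If $g$ does not depend on $x$, the optimal value is semiconcave in $(x,w)$ [13]. If $f$ and $g$ are jointly convex, it is a saddle function, and one can use the fact that monotone maps have locally bounded variation [14]. Neither structure is available in general.

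Our proof combines three known devices: Milnor's computation of total curvature by counting extrema of height functions [15], Minty's parametrization of monotone graphs [16], and a max function of the type used in Huard's method of centres [17]. The key observation is that every local minimizer of a tilted optimal value function comes from a local minimizer in the joint variable $(x,y)$, and the latter can be counted on average. The results describe the solution mapping as a whole. They are not optimality conditions at a prescribed solution of (1.1), which may lie in the exceptional set of Theorem 5.2.

Section 2 collects the measure theory we need. Section 3 treats an abstract parametric problem, and Section 4 applies it to the lower level problem. Section 5 returns to the KKT reformulation.

Throughout, $\mathbb B$ is the closed Euclidean unit ball of $\mathbb R^m$, $\omega_m$ is its volume, and $a_+:=\max\{a,0\}$. The abbreviation "a.e." refers to Lebesgue measure.

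## 2. Basic definitions and background material

Let $O\subseteq\mathbb R^k$ be open. An integrable map $h$ on $O$ belongs to $BV(O)$ if its distributional derivative $Dh$ is a finite measure. The total mass of this measure is denoted by $|Dh|(O)$, and the density of its absolutely continuous part by $\nabla h$. A set has *finite perimeter* in a bounded open set $O$ if its indicator function belongs to $BV(O)$.

For a map defined at every point of an interval, the *pointwise variation* is

$$\operatorname{pV}(h):=\sup\Big\{\sum_{i=1}^j\|h(x_i)-h(x_{i-1})\|\ \Big|\ j\ge1,\ x_0<\dots<x_j\Big\}.$$

**Theorem 2.1** ([18, Chapter 3], [19, Chapter 6]). *Let $O$ be bounded and $h\in BV(O)$.*

1. *If $O=O_1\times O_2$, then $h(\cdot,\theta)\in BV(O_1)$ for a.e. $\theta\in O_2$, and $\int_{O_2}|Dh(\cdot,\theta)|(O_1)\,d\theta\le|Dh|(O)$.*
2. *A Lipschitz function of $h$ belongs to $BV(O)$. Moreover, $\int\|h(z+e)-h(z)\|\,dz\le\|e\|\,|Dh|(O)$, the integral being taken over all $z$ with $[z,z+e]\subseteq O$.*
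3. *If $O$ is an interval, then $h$ agrees a.e. with a map of pointwise variation $|Dh|(O)$.*
4. *Almost all of $O$ is covered by countably many compact sets, on each of which $h$ agrees with a $C^1$ map. If $h$ agrees with a $C^1$ map $\tilde h$ on a measurable set, then $\nabla h=\nabla\tilde h$ a.e. on that set.*

We also need the area formula.

**Theorem 2.2** ([19, Section 3.3]). *A Lipschitz map $T:O\to\mathbb R^k$ sends null sets to null sets. For every integrable function $h$ on $O$,*

$$\int_O h\,|\det\nabla T|\,d\zeta=\int_{\mathbb R^k}\ \sum_{\zeta\in T^{-1}(\xi)}h(\zeta)\,d\xi .$$

## 3. Parametric minimization of a weakly convex function

Let $O\subseteq\mathbb R^k$ be bounded, open and convex. Put $Y:=R\mathbb B$ and $W:=\{w\in\mathbb R^m\mid\|w\|<r\}$. We consider a continuous function $\psi:\overline O\times Y\to\mathbb R$ such that, for some $\rho,\ell>0$,

$$\psi+\tfrac\rho2\|\cdot\|^2\ \text{ is convex},\qquad \psi(\cdot,y)\ \text{ is $\ell$-Lipschitz for each } y\in Y. \tag{3.1}$$

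For $s\in\overline O$ and $w\in\mathbb R^m$, let

$$V(s,w):=\min_{y\in Y}\,[\psi(s,y)-\langle w,y\rangle], \tag{3.2}$$

and let $A(s,w)$ be the set of minimizers. The function $V$ is $\ell$-Lipschitz in $s$ and $R$-Lipschitz in $w$, and the graph of $A$ is closed. If $y\in A(s,w)$, then $V(s,w')\le V(s,w)-\langle w'-w,y\rangle$ for all $w'$. Therefore

$$A(s,w)=\{-\nabla_wV(s,w)\}\quad\text{wherever $V$ is differentiable.} \tag{3.3}$$

We shall prove that all second derivatives of $V$ are measures. The first step is a one-sided form of the counting principle of [15].

**Lemma 3.1.** *Let $h$ be $\ell$-Lipschitz on the closure of a bounded open interval $I$. Let $N:[-\ell,\ell]\to[0,\infty]$ be measurable, and suppose that $t\mapsto h(t)-at$ has at most $N(a)$ local minimizers in $I$. Then*

$$|Dh'|(I)\le2\ell+2\int_{-\ell}^{\ell}N(a)\,da .$$

**Proof.** Take a partition $t_0<\dots<t_j$ of $\overline I$, and let $\sigma_i\in[-\ell,\ell]$ be the slope of the chord of $h$ over $[t_{i-1},t_i]$. We have

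$$\sum_{i=1}^{j-1}|\sigma_{i+1}-\sigma_i|=\sigma_1-\sigma_j+2\sum_{i=1}^{j-1}(\sigma_{i+1}-\sigma_i)_+\le2\ell+2\int_{-\ell}^{\ell}\#\{i\mid\sigma_i<a<\sigma_{i+1}\}\,da .$$

If $\sigma_i<a<\sigma_{i+1}$, then $h(t)-at$ is strictly smaller at $t_i$ than at $t_{i-1}$ and $t_{i+1}$. It therefore has a local minimizer in $(t_{i-1},t_{i+1})$. Two consecutive indices cannot both have this property, so these intervals are disjoint. The last integrand is thus at most $N(a)$.

The left hand side is the total variation of the derivative of the piecewise linear interpolant of $h$. The interpolants converge uniformly to $h$ as the mesh tends to zero, and the bound passes to the limit in the sense of distributions. $\square$

**Lemma 3.2.** *Assume (3.1), and let $O=I$ be an interval of length $|I|$. Then*

$$\int_W\big|D\,\partial_sV(\cdot,w)\big|(I)\,dw\le(6\ell+4\rho|I|)\,\omega_m\,(r+2\rho R)^m .$$

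**Proof.** Set $Q:=\overline I\times Y$. For $\zeta\in\mathbb R^{1+m}$, the function $\psi(z)+\rho\|z\|^2-\langle\zeta,z\rangle$ is $\rho$-strongly convex on $Q$. Let $Z(\zeta)$ be its minimizer. Adding the quadratic growth inequalities at two such minimizers gives

$$\langle\zeta-\zeta',Z(\zeta)-Z(\zeta')\rangle\ge\rho\|Z(\zeta)-Z(\zeta')\|^2 .$$

On expanding the square, we see that $T(\zeta):=\zeta-2\rho Z(\zeta)$ is $1$-Lipschitz.

Fix $\xi=(a,w)\in[-\ell,\ell]\times W$. Let $\bar s\in I$ be a local minimizer of $V(s,w)-as$, and choose $\bar y\in A(\bar s,w)$. Since

$$\psi(s,y)-as-\langle w,y\rangle\ge V(s,w)-as,$$

with equality at $\bar z:=(\bar s,\bar y)$, this point is a local minimizer of $\psi-\langle\xi,\cdot\rangle$ on $Q$. It is then a local, and hence global, minimizer of the convex function $\psi(z)-\langle\xi,z\rangle+\rho\|z-\bar z\|^2$. This means that

$$\bar z=Z(\xi+2\rho\bar z),\qquad T(\xi+2\rho\bar z)=\xi .$$

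Different points $\bar s$ give different preimages of $\xi$. All of them lie in the compact set $E:=([-\ell,\ell]\times\overline W)+2\rho Q$. Lemma 3.1 therefore applies to $V(\cdot,w)$ with

$$N(a,w):=\#\big(E\cap T^{-1}(a,w)\big).$$

Since $|\det\nabla T|\le1$, Theorem 2.2 yields

$$\int N(a,w)\,da\,dw\le\operatorname{vol}E=(2\ell+2\rho|I|)\,\omega_m(r+2\rho R)^m .$$

The result follows by integrating the inequality of Lemma 3.1 over $W$. $\square$

**Proposition 3.3.** *Assume (3.1). Then $\nabla V\in BV(O\times W)$, and its total variation is bounded in terms of $k,m,R,r,\rho,\ell$ and $\operatorname{diam}O$ alone.*

**Proof.** We may assume $0\in O$. Put $\delta:=\operatorname{diam}O$, and fix $e\in\mathbb R^k$ and $e'\in\mathbb R^m$ with $\|e\|=1$ and $\|e'\|\le1$. For $s\perp e$, let $I_s:=\{t\mid s+te\in O\}$. This interval lies in $[-\delta,\delta]$, and it is empty if $\|s\|>\delta$. On $I_s$,

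$$V(s+te,w+te')=\min_{y\in Y}\,[\psi_s(t,y)-\langle w,y\rangle],\qquad \psi_s(t,y):=\psi(s+te,y)-t\langle e',y\rangle .$$

The function $\psi_s$ satisfies (3.1) with the constants $\rho+1$ and $\ell+R$.

Let $\chi\in C_c^\infty(O\times W)$. The substitution $(s,w,t)\mapsto(s+te,w+te')$ preserves volume, so

$$\int V\,\partial^2_{(e,e')}\chi=\int_{e^\perp}\int_{\|w\|<r+\delta}\int_{I_s}V(s+te,w+te')\,\frac{d^2}{dt^2}\chi(s+te,w+te')\,dt\,dw\,ds .$$

Apply Lemma 3.2 to $\psi_s$ for each $s$. It bounds the absolute value of the right hand side by $C\|\chi\|_\infty$, where $C$ depends only on the listed quantities. Hence $\partial^2_{(e,e')}V$ is a measure of mass at most $C$.

Taking $e'=0$ and polarizing in $e$ gives all second derivatives with respect to $s$. The difference of the derivatives in the directions $(e,e')$ and $(e,-e')$ gives the mixed ones. Their sum then gives those with respect to $w$. $\square$

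To treat constraints without a CQ, we shall use the value of $V$ as a coordinate. This change of variables need not have a continuous inverse, but it preserves bounded variation.

**Lemma 3.4.** *Let $U\subseteq\mathbb R^q$ be bounded and open. Let $H:U\times\mathbb R\to\mathbb R$ be $\ell$-Lipschitz and nonincreasing in its last variable $d$. Let $h\in BV(U\times\mathbb R)$ be real valued and vanish for large $|d|$.*

*For a.e. $(z,v)$, the equation $H(z,d)=v$ has at most one solution $d$. Put $h^*(z,v):=h(z,d)$ if there is one, and $h^*(z,v):=0$ if there is none. Then $h^*\in BV(U\times\mathbb R)$ and*

$$|Dh^*|(U\times\mathbb R)\le(1+q\ell)\,|Dh|(U\times\mathbb R).$$

**Proof.** If the equation has two solutions, it has a rational one. Such pairs $(z,v)$ lie on countably many graphs and form a null set.

Apply Theorem 2.2 to the map $(z,d)\mapsto(z,H(z,d))$. It shows that $h^*$ is well defined a.e. and integrable. It also shows that, for every bounded continuous $b$,

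$$\int h^*b\,dz\,dv=-\int h(z,d)\,b(z,H(z,d))\,\partial_dH\,dz\,dd. \tag{3.4}$$

Let $\chi\in C_c^\infty(U\times\mathbb R)$ and $\tilde\chi(z,d):=\chi(z,H(z,d))$. If $H$ is smooth, the chain rule gives

$$(\partial_v\chi)(z,H)\,\partial_dH=\partial_d\tilde\chi,\qquad(\partial_{z_j}\chi)(z,H)\,\partial_dH=\partial_{z_j}(\tilde\chi\,\partial_dH)-\partial_d(\tilde\chi\,\partial_{z_j}H).$$

These expressions are divergences of vector fields bounded by $\|\chi\|_\infty$ and $\ell\|\chi\|_\infty$, respectively. The fields have compact support in $z$, and $h$ vanishes for large $|d|$. We may therefore integrate by parts in the right hand side of (3.4). Its absolute value is at most $\|\chi\|_\infty|Dh|(U\times\mathbb R)$ for $b=\partial_v\chi$, and at most $\ell$ times this number for $b=\partial_{z_j}\chi$.

For Lipschitz $H$, the same estimates follow by mollifying $H$ and using dominated convergence. Summing over the $q+1$ partial derivatives completes the proof. $\square$

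## 4. Bounded variation of the lower level solution

### 4.1. Problems without a constraint qualification

Denote the feasible set and the solution set of (1.6) by $K_\theta(x)$ and $S_\theta(x)$, and put $D_\theta:=\{x\in\Omega\mid K_\theta(x)\ne\emptyset\}$. Let $\Theta\subseteq\mathbb R^{m+1}$ be bounded and open. Our only assumption is that, for some $R>0$,

$$K_\theta(x)\subseteq Y:=R\mathbb B\quad\text{for all } x\in\Omega,\ \theta\in\Theta. \tag{4.1}$$

It holds for a neighborhood $\Theta$ of the origin if, for instance, the constraints include upper and lower bounds on $y$. Let $M\ge1$ bound $f,g_1,\dots,g_p$ and their first and second derivatives on $\overline\Omega\times Y$.

In the proofs of this subsection we add $y\in Y$ to the constraints of (1.6). This changes nothing for $\theta\in\Theta$. With this constraint added, the proofs apply to any bounded open parameter set.

A *response* for $\theta$ is a map $\hat y:\Omega\to\mathbb R^{1+m}$ such that $\hat y(x)\in\{1\}\times S_\theta(x)$ on $D_\theta$ and $\hat y(x)=0$ elsewhere. Its first component is the indicator function of $D_\theta$.

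**Theorem 4.1.** *Assume (4.1). Then $S_\theta(x)$ has at most one element for a.e. $(x,\theta)\in\Omega\times\Theta$. The response $\hat y(x,\theta)$, which is thereby determined a.e., belongs to $BV(\Omega\times\Theta)$, and*

$$\int_\Theta|D\hat y(\cdot,\theta)|(\Omega)\,d\theta\le|D\hat y|(\Omega\times\Theta)\le C,$$

*where $C$ depends only on $n,m,R,M,\Omega$ and $\Theta$. In particular, for a.e. $\theta$, the set $D_\theta$ has finite perimeter in $\Omega$, and the solution of (1.6), extended by zero, belongs to $BV(\Omega)$.*

**Proof.** We may enlarge $\Theta$ to a set $W\times(-r,r)$. There are three steps.

*Step 1.* With the parameter $s=(x,d)\in\overline\Omega\times\mathbb R$, set

$$\psi(x,d,y):=\max\{f(x,y)-d,\ g_1(x,y),\dots,g_p(x,y)\}.$$

This function satisfies (3.1) with $\rho=M$ and $\ell=M+1$. Define $V(x,d,w)$ and $A(x,d,w)$ by (3.2). Then $V$ is Lipschitz and nonincreasing in $d$. For $y\in Y$ and $\theta=(w,v)$,

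$$\psi(x,d,y)-\langle w,y\rangle\le v\iff y\in K_\theta(x)\ \text{ and }\ f(x,y)-\langle w,y\rangle\le d+v. \tag{4.2}$$

*Step 2.* If $x\notin D_\theta$, then (4.2) shows that $V(x,d,w)>v$ for all $d$.

If $x\in D_\theta$, define $d^*$ so that $d^*+v$ is the optimal value of (1.6). By (4.2), $V(x,d,w)\le v$ holds exactly when $d\ge d^*$. Continuity of $V$ and a second use of (4.2) give

$$V(x,d^*,w)=v,\qquad A(x,d^*,w)=S_\theta(x). \tag{4.3}$$

Moreover, $|d^*|\le\delta:=M+rR+r$.

*Step 3.* Choose a smooth function $\eta$ with support in $(-\delta-1,\delta+1)$ and with $\eta=1$ on $[-\delta,\delta]$. Apply Proposition 3.3 on $O=\Omega\times(-\delta-1,\delta+1)$. Since $\|\nabla_wV\|\le R$, it shows that

$$h(x,w,d):=\eta(d)\,\big(1,\,-\nabla_wV(x,d,w)\big)$$

belongs to $BV(\Omega\times W\times\mathbb R)$, with a bound of the required form. Now apply Lemma 3.4 to each component of $h$, with $z=(x,w)$ and $H(z,d)=V(x,d,w)$. This gives the same kind of bound for $h^*$.

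The points where $V$ is not differentiable form a null set. Their image under the Lipschitz map $(x,d,w)\mapsto(x,w,V(x,d,w))$ is also null. Outside this image, (3.3) and Step 2 show that $S_\theta(x)$ has at most one element, and that $\hat y=h^*$ a.e. The assertions for fixed $\theta$ follow from Theorem 2.1(1). $\square$

Theorem 4.1 ignores null sets of upper level decisions, which an optimistic leader may well exploit. The next result includes them. It also applies along any prescribed compact $C^2$ arc in $\Omega$, after substituting the arc into the data.

**Theorem 4.2.** *Assume (4.1) and let $n=1$. There is a measurable function $\kappa:\Theta\to[0,\infty]$ with $\int_\Theta\kappa\le C$ such that every response $\hat y$ for $\theta$ satisfies $\operatorname{pV}(\hat y)\le\kappa(\theta)$. The constant depends on the same quantities as in Theorem 4.1.*

**Proof.** It suffices to treat one component of the response. On $D_\theta$ it has the form $e_0+\langle e,y\rangle$, where $(e_0,e)$ is a coordinate vector. Let $c^+(x)$ and $c^-(x)$ be its maximum and minimum over $S_\theta(x)$. Set both equal to zero outside $D_\theta$.

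For $\lambda,\varepsilon\in(0,1]$, replace $f$ by $f-\lambda\langle e,y\rangle$ and $v$ by $v+\varepsilon$ in (1.6). Call the new solution set $S^{\lambda,\varepsilon}(x)$. Let $\kappa^{\lambda,\varepsilon}(\theta)$ be the total variation on $\Omega$ of the chosen component of its response. If that response is not determined a.e., put $\kappa^{\lambda,\varepsilon}(\theta):=\infty$. By Theorem 4.1,

$$\int_\Theta\kappa^{\lambda,\varepsilon}\le C\quad\text{uniformly in }\lambda,\varepsilon. \tag{4.4}$$

Fix $\theta$ and $x\in\Omega$. We claim that

$$\lim_{\lambda\downarrow0}\ \limsup_{\varepsilon\downarrow0}\ \sup|c(x')-c^+(x)|=0, \tag{4.5}$$

where the supremum is over $x'\in\Omega$ with $|x'-x|\le\varepsilon/M$, and over the chosen components $c$ of all responses of the modified problem.

If $x\notin D_\theta$, compactness of $Y$ shows that the modified problem is infeasible at these $x'$ for small $\varepsilon$. Then both terms in (4.5) vanish. If $x\in D_\theta$, the claim follows from two observations.

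(i) The modified feasible set at $x'$ contains $K_\theta(x)$, and its cluster points as $\varepsilon\downarrow0$ lie in $K_\theta(x)$. For fixed $\lambda$, all cluster points of $S^{\lambda,\varepsilon}(x')$ therefore belong to $S^{\lambda,0}(x)$.

(ii) Let $y_\lambda\in S^{\lambda,0}(x)$ and $y\in S_\theta(x)$. Adding the two optimality inequalities gives $\langle e,y_\lambda\rangle\ge\langle e,y\rangle$. All cluster points of $y_\lambda$ as $\lambda\downarrow0$ belong to $S_\theta(x)$. Hence $e_0+\langle e,y_\lambda\rangle\to c^+(x)$.

Now let $x_0<\dots<x_j$ be points of $\Omega$. If $\kappa^{\lambda,\varepsilon}(\theta)<\infty$, we can choose points $x_i'$ within $\varepsilon/M$ of $x_i$ at which $c$ agrees with the representative of Theorem 2.1(3). Their order is preserved for small $\varepsilon$. From (4.5) we obtain

$$\operatorname{pV}(c^+)\le\kappa^+(\theta):=\liminf_{\lambda\downarrow0}\ \liminf_{\varepsilon\downarrow0}\ \kappa^{\lambda,\varepsilon}(\theta),$$

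with both limits taken along the reciprocals of the positive integers. Fatou's lemma and (4.4) give $\int\kappa^+\le C$. Reversing the sign of $\lambda$ gives $\operatorname{pV}(c^-)\le\kappa^-(\theta)$ with $\int\kappa^-\le C$.

For a.e. $\theta$, the nonnegative function $c^+-c^-$ vanishes on a dense set. Inserting one of its zeros after each $x_i$ shows that

$$\sum_i(c^+-c^-)(x_i)\le\operatorname{pV}(c^+-c^-)\le\kappa^+(\theta)+\kappa^-(\theta).$$

Consequently, any function between $c^-$ and $c^+$ has pointwise variation at most $3(\kappa^+(\theta)+\kappa^-(\theta))$. On the remaining null set of parameters we put $\kappa:=\infty$. $\square$

We now pass to the upper level. Let $\Phi^o_\theta(x)$ and $\Phi^p_\theta(x)$ be the minimum and the maximum of $F(x,\cdot)$ on $S_\theta(x)$, both set to zero outside $D_\theta$. On $D_\theta$ these are the optimistic and the pessimistic objective.

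**Corollary 4.3.** *Assume (4.1). Then $\Phi^o_\theta(x)=\Phi^p_\theta(x)=:\Phi_\theta(x)$ for a.e. $(x,\theta)$, and this function belongs to $BV(\Omega\times\Theta)$. For a.e. $\theta$ we have $\Phi_\theta\in BV(\Omega)$. If $n=1$, both $\Phi^o_\theta$ and $\Phi^p_\theta$ have finite pointwise variation for a.e. $\theta$.*

**Proof.** Each objective has the form $y_0F(x,y)$ for a response $(y_0,y)$. This expression is Lipschitz in $(x,y_0,y)$ on bounded sets. The assertions follow from Theorems 2.1, 4.1 and 4.2. $\square$

**Remark 4.4.** (i) By Theorem 2.1(2), the solution and the upper level objective are Lipschitz in the mean over $(x,\theta)$. In particular, a feasibility tolerance $\varepsilon$ in all lower level constraints, which replaces $v$ by $v+\varepsilon$, changes them by $O(\varepsilon)$ in the mean. For an individual problem, a tiny tolerance can have a large effect [20].

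(ii) The constant $C$ involves neither $p$ nor any measure of regularity of the constraints. The bound given by our proof can be exponential in $m$.

Perturbation theory usually tilts only the objective and shifts the constraints, as in [11,12]. The following example shows that this would not be enough.

**Example 4.5.** Let $\Omega=(-1,1)$ and $\epsilon=1/100$. Define $q(y):=\exp(-1/y_2+\epsilon\sin(y_1/y_2))$ for $y_2>0$, and $q(y):=0$ otherwise. This is a $C^\infty$ function. Consider the problem to

$$\text{minimize } \tfrac12(y_1-1)^2-y_2\ \text{ subject to } q(y)-x\le0,\quad 0\le y_1\le2,\quad -1\le y_2\le1 .$$

Subtract $\langle w,y\rangle$ from the objective and replace each constraint $g_i\le0$ by $g_i\le v_i$, where all $|w_j|,|v_i|<1/10$. With $a=1+w_1$ and $b=1+w_2$, the objective becomes $\frac12(y_1-a)^2-by_2$ up to a constant.

Write $x+v_1=e^{-\tau}$ with $\tau$ large. The point $(a,1/(\tau+\epsilon))$ is feasible, and every feasible point has $y_2\le1/(\tau-\epsilon)$. Every solution therefore has $y_2>0$ and is close to $(a,0)$. The bounds are inactive there, and the first constraint is active. With $\vartheta:=y_1/y_2$, this constraint and the Lagrange condition read

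$$\frac1{y_2}=\tau+\epsilon\sin\vartheta,\qquad a-y_1=\frac{b\,\epsilon\,y_2\cos\vartheta}{1-\epsilon y_1\cos\vartheta}.$$

They imply $|\vartheta-a\tau|\le4\epsilon$. If $|a\tau-j\pi|\le1/2$ for a large integer $j$, then $(-1)^j\cos\vartheta\ge1/2$. Hence $(-1)^j(a-y_1)\ge c/j$, with $c>0$ independent of $j$.

These inequalities hold on successive disjoint intervals of $x$ that accumulate at $-v_1\in\Omega$. Since $\sum1/j=\infty$, the solution fails to belong to $BV(\Omega)$ for every one of these perturbations.

### 4.2. Problems satisfying the MFCQ

Under the CQ used in [1], the constraints can be left unperturbed. Let $S^w(x)$ and $\varphi(x,w)$ be the solution set and the optimal value of the problem to

$$\text{minimize } f(x,y)-\langle w,y\rangle\ \text{ subject to } g(x,y)\le0. \tag{4.6}$$

We assume that, for some $R>0$,

$$\emptyset\ne K(x)\subseteq R\mathbb B\ \text{ and (1.3) holds at each } y\in S(x),\quad\text{for all } x\in\overline\Omega. \tag{4.7}$$

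The following is a uniform version of the classical exact penalty theorem [21].

**Lemma 4.6.** *Assume (4.7). There are $\sigma,r>0$ such that, for $x\in\overline\Omega$ and $\|w\|<r$, the problem to*

$$\text{minimize } f(x,y)+\sigma\max\{0,g_1(x,y),\dots,g_p(x,y)\}-\langle w,y\rangle\ \text{ over }(R+1)\mathbb B \tag{4.8}$$

*has solution set $S^w(x)$ and optimal value $\varphi(x,w)$. Moreover, (1.3) holds at all its solutions.*

**Proof.** It suffices to find $\sigma$ and $r$ for which all solutions of (4.8) lie in $K(x)$ and satisfy (1.3). Suppose that this fails for $\sigma=j$ and $r=1/j$, for every $j$. We obtain solutions $y_j$ for parameters $(x_j,w_j)$, each of which is infeasible or violates (1.3). Along a subsequence, $(x_j,w_j,y_j)\to(x,0,y)$.

Comparison with a point of $K(x_j)$ shows that the penalty terms are bounded. Hence $y\in K(x)$. By (1.3), any point of $S(x)$ is a limit of points $y'$ with $g(x,y')<0$. Each such $y'$ belongs to $K(x_j)$ for large $j$, so $f(x,y)\le f(x,y')$. It follows that $y\in S(x)$.

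For large $j$, the point $y_j$ is interior to the ball. If it is infeasible, stationarity for (4.8) gives a vector $\beta^j$ in the unit simplex, supported on indices with $g_i(x_j,y_j)\ge0$, such that $\nabla_yg(x_j,y_j)^\top\beta^j=O(1/j)$. If it is feasible, the failure of (1.3) gives such a vector directly. A cluster point of $\beta^j$ contradicts (1.3) at $(x,y)$. $\square$

**Theorem 4.7.** *Assume (4.7), and let $W$ be the open ball with the radius $r$ of Lemma 4.6. Then $\varphi$ is Lipschitz on $\Omega\times W$ and $\nabla\varphi\in BV(\Omega\times W)$. For a.e. $w\in W$, the following assertions hold:*

1. *$S^w(x)=\{-\nabla_w\varphi(x,w)\}$ for a.e. $x\in\Omega$, and this solution belongs to $BV(\Omega)$.*
2. *$\nabla_x\varphi(\cdot,w)\in BV(\Omega)$.*
3. *If $n=1$, then $\varphi(\cdot,w)$ is a difference of two convex functions, and every selection of $S^w$ has finite pointwise variation.*

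**Proof.** The function $\psi=f+\sigma\max\{0,g_1,\dots,g_p\}$ satisfies (3.1) on $\overline\Omega\times(R+1)\mathbb B$. By Lemma 4.6, $V=\varphi$ and $A(x,w)=S^w(x)$ on $\Omega\times W$. Proposition 3.3, formula (3.3) and Theorem 2.1(1) give everything except assertion 3.

A Lipschitz function on an interval whose derivative has bounded variation is a difference of convex functions. For the selections, repeat the proof of Theorem 4.2 with $S^{\lambda,\varepsilon}(x):=A(x,w+\lambda e)$. Estimate (4.4) follows from Proposition 3.3 on a larger ball. Observation (i) holds because $A$ has a closed graph, and the remaining steps are unchanged. $\square$

The next example shows that the tilt is needed in assertion 2, and that the first part of assertion 3 does not extend to $n=2$.

**Example 4.8.** For $t>0$, put $a(t):=e^{-1/t}$ and $b(t):=e^{-1/t}\sin^2(\pi/t)$. Extend both functions by zero. On $\Omega=(-1,1)^2$, consider the problem to

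$$\text{minimize } y_2+b(y_1)+x_2y_1\ \text{ subject to } 0\le y_1\le1,\quad \pm(x_1-a(y_1))\le y_2\le3 .$$

The data are $C^\infty$ and satisfy (4.7). For $\|w\|<1/2$, the restriction of $\varphi(\cdot,w)$ to the line $x_2=w_1$ is

$$h(x_1)=\min_{0\le t\le1}\big[(1-w_2)|x_1-a(t)|+b(t)\big].$$

We have $h(e^{-j})=0$ for every integer $j\ge1$. The substitution $1/t=j+\frac12+s$ gives

$$h(e^{-j-1/2})\ge\tfrac c2\,e^{-j-1/2},\qquad c:=\inf_{s\in\mathbb R}\big[\,|1-e^{-s}|+e^{-s}\cos^2\pi s\,\big]>0 .$$

The slopes of the successive chords thus alternate in sign and stay away from zero. So $h'$ has infinite variation near $0$, and $\varphi(\cdot,w)$ is not a difference of convex functions for any $\|w\|<1/2$. Fixing $x_2=0$ gives a problem with $n=1$ for which assertion 2 fails at $w=0$.

## 5. The KKT reformulation

We treat two settings together: problem (1.6) under assumption (4.1), and problem (4.6) under assumption (4.7). In the second setting we write $\theta=w$, $\Theta=W$ and $D_\theta=\Omega$. The function $\Phi_\theta$ is then defined from $S^w$, and it belongs to $BV(\Omega)$ for a.e. $\theta$ by Theorem 4.7.

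From now on, $f$, $g$, $\mathcal L$ and $\Lambda$ refer to the perturbed problem, with parameter $z=(x,\theta)$. Its solution, where unique, is denoted by $y(z)$. Linear independence of the active gradients may still fail everywhere, for instance when a constraint is repeated. Nevertheless, the KKT system can be differentiated at every multiplier.

**Lemma 5.1.** *In either setting, for a.e. $z$ with $x\in D_\theta$, the matrix $P:=\nabla y(z)$ has the following properties at $(z,y(z))$:*

$$\nabla_zg_i+\nabla_yg_i\,P=0\quad\text{for every active index } i, \tag{5.1}$$

*and, for every $u\in\Lambda(z,y(z))$ and every direction $e$,*

$$(\nabla_z\mathcal L+\nabla_y\mathcal L\,P)\,e\in\operatorname{span}\{\nabla_yg_i^\top\mid u_i>0\}. \tag{5.2}$$

**Proof.** By Section 4 and Theorem 2.1(4), almost all of these $z$ are covered by countably many Borel sets $E$ with the following properties. On $E$, the map $y$ agrees with a $C^1$ map $\tilde y$, we have $\nabla y=\nabla\tilde y$, and the active index set $I$ is constant.

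For $J\subseteq I$ and an open ball $B\subseteq\mathbb R^p$ with rational centre and radius, let $E(J,B)$ consist of those $z\in E$ that admit a multiplier in $B$ with support $J$. This set is Borel. Indeed, the triples $(z,y,u)$ with $\mathcal L=0$, $u\in B$, $u\ge0$ and support $J$ form a $\sigma$-compact set, and so does their projection. After removing a null set, each $z$ is a density point of all the sets $E$ and $E(J,B)$ that contain it.

For $i\in I$, the $C^1$ function $g_i(\cdot,\tilde y(\cdot))$ vanishes on $E$. Its gradient vanishes at density points, which proves (5.1).

Next, fix a multiplier $u$ at $z$, with support $J$, and fix a direction $e$. Using the density property for balls $B$ shrinking to $u$, we find $t_j\downarrow0$, points $z_j\in E$, and multipliers $u_j$ at $z_j$ with support $J$ such that

$$(z_j-z)/t_j\to e,\qquad u_j\to u .$$

Since $\mathcal L$ is affine in the multiplier,

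$$\mathcal L(z_j,\tilde y(z_j),u_j)-\mathcal L(z,\tilde y(z),u_j)=-\nabla_yg(z,y(z))^\top(u_j-u).$$

The right hand side lies in the subspace in (5.2). After division by $t_j$, the left hand side converges to the vector in (5.2). As the subspace is closed, the result follows. $\square$

**Theorem 5.2.** *In either setting, for a.e. $\theta\in\Theta$ and a.e. $x\in D_\theta$, the following assertions hold at the unique lower level solution:*

1. *CQ (1.3) is satisfied, so that $\Lambda\ne\emptyset$.*
2. *There is one vector $\gamma$, with $\nabla_yg_i\,\gamma=0$ for all active $i$, such that for every $u\in\Lambda$ system (1.4) has a solution $(\beta,\gamma)$ with $\beta_i=0$ whenever $u_i=0$.*
3. *For every $u\in\Lambda$ and every solution $(\beta,\gamma)$ of (1.4), the density of the absolutely continuous part of $D\Phi_\theta$ is*

$$\nabla\Phi_\theta(x)=\nabla_xF+\nabla_xg^\top\beta+\nabla_x\mathcal L^\top\gamma .$$

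**Proof.** By Fubini's theorem, we may work at a point where Lemma 5.1 holds. Let $P_x$, $P_w$ and, for (1.6), $P_v$ be the blocks of $P$.

For problem (4.6), assertion 1 is part of Lemma 4.6. For problem (1.6), equation (5.1) gives $\nabla_yg_i\,P_v=1$ for all active $i$, and this implies (1.3).

To prove assertion 2, write $b:=\nabla_yF$. For problem (4.6), take the direction $e$ with components $0$ in $x$ and $b$ in $w$. Then $\nabla_zg\,e=0$ and $\nabla_z\mathcal L\,e=-b$. Set $\gamma:=-Pe$.

For problem (1.6), take $e=(0,b,-\langle b,y\rangle)$. Again $\nabla_zg\,e=0$, and now $\nabla_z\mathcal L\,e=-(1+\sum_iu_i)\,b$. Multiplying $\mathcal L=0$ by $P_v$ gives $\sum_iu_i=-\langle\nabla_yf,P_v\rangle$, which does not depend on $u$. Set $\gamma:=-Pe/(1+\sum_iu_i)$.

In both cases, (5.1) yields $\nabla_yg_i\,\gamma=0$ for all active $i$. Since $\nabla_y\mathcal L$ is symmetric, (5.2) yields

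$$b+\nabla_y\mathcal L^\top\gamma\in\operatorname{span}\{\nabla_yg_i^\top\mid u_i>0\}.$$

This provides the required $\beta$.

For assertion 3, note that $\Phi_\theta$ agrees with the $C^1$ function $F(\cdot,\tilde y(\cdot,\theta))$ on the section of each set $E$ from the preceding proof. By Theorem 2.1(4), $\nabla\Phi_\theta=\nabla_xF+P_x^\top\nabla_yF$ a.e. If $(\beta,\gamma)$ solves (1.4), then $\beta$ is supported on the active indices, and $\gamma$ is orthogonal to the subspace in (5.2). Therefore

$$P_x^\top\nabla_yF=-(\nabla_yg\,P_x)^\top\beta-(\nabla_y\mathcal L\,P_x)^\top\gamma=\nabla_xg^\top\beta+\nabla_x\mathcal L^\top\gamma,$$

which concludes the proof. $\square$

The multipliers in assertion 2 satisfy the sign conditions of S-stationarity in [1, Definition 1.4]. As that definition asks, $\gamma$ is the same for all $u$, although $\beta$ may depend on $u$.

Under the MFCQ, the lower level multipliers also determine the singular part of the derivative, through their dependence on the tilt.

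**Corollary 5.3.** *Consider problem (4.6) under assumption (4.7). For a.e. $(x,w)\in\Omega\times W$, the vector $\pi:=\nabla_xf+\nabla_yg^\top 0+\nabla_xg^\top u$, that is, $\pi=\nabla_xf+\nabla_xg^\top u$, is the same for all $u\in\Lambda$. It belongs to $BV(\Omega\times W)$, and*

$$\frac{\partial y_i}{\partial x_j}=-\frac{\partial\pi_j}{\partial w_i}\qquad\text{as finite measures on }\Omega\times W .$$

**Proof.** We have $\varphi(z)=f(z,y(z))$ a.e. By Theorem 2.1(4), the equation $\mathcal L=0$ and (5.1),

$$\nabla_x\varphi=\nabla_xf+P_x^\top\nabla_yf=\nabla_xf-(\nabla_yg\,P_x)^\top u=\nabla_xf+\nabla_xg^\top u\quad\text{a.e.}$$

Since $y=-\nabla_w\varphi$ a.e., the result follows from Theorem 4.7 and the symmetry of distributional second derivatives. $\square$

The singular part cannot be removed by our perturbations. Jumps already occur for linear lower level problems. The last example shows that the singular part need not consist of jumps.

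**Example 5.4.** Let $Z\subseteq(0,1)$ be a Cantor set of positive measure. Choose $q\in C^\infty(\mathbb R)$ such that $q''\ge0$ vanishes exactly on $Z$. Consider the strictly convex problem to minimize $q(y)-xy$ over $-2\le y\le2$, on an interval $\Omega$ containing $[q'(0)-1,\,q'(1)+1]$.

For every sufficiently small perturbation of either type, the solution is $y=(q')^{-1}(x+w)$ whenever $x+w\in[q'(0),q'(1)]$. This function is continuous and increasing. It maps $q'(Z)-w$ onto $Z$, and the former set is null by Theorem 2.2. Its derivative therefore has a nonzero singular part without atoms.

For $F(x,y)=y$, the upper level objective increases by $1$ across this interval, whereas the integral of (1.5) is only $1-\operatorname{vol}Z$. Thus bounded variation cannot be replaced by absolute continuity in Theorems 4.1 and 4.7, even when the solution is unique and continuous.
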